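# A short proof of the hardness of Boolean autoencoders and hypercube clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Baldi showed that optimizing a Boolean autoencoder amounts to clustering binary vectors under the Hamming distance, and that grouping $m$ such vectors into $k\sim m^\epsilon$ clusters is NP-hard. We give a short, self-contained proof. The data are the vertices and edges of a graph, the zero vector, and some padding. Any $k$ centroids leave a distortion of at least $m-k$, and this trivial bound is attained exactly when the graph has a small vertex cover. One construction handles every exponent $0<\epsilon\le 1$, using distinct vectors with at most two ones each. The other parts of Baldi's theorem are also proved, with explicit local minima.

**Keywords** Autoencoders · Clustering · Hamming distance · Vertex cover

**Mathematics Subject Classification** 68Q17 · 68T05

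## 1 Introduction

A Boolean autoencoder compresses $n$ bits into $p$ bits and then tries to restore them. Since it has at most $2^p$ possible outputs, training it means choosing $2^p$ representatives for the data. The main theorem of Baldi [1, Theorem 1] describes this optimization problem. Its substantial part is NP-hardness, which comes from a theorem on hypercube clustering [1, Theorem 2]. That theorem rests in turn on the hardness of clustering in the plane [7].

Here we prove both theorems from a single outside fact, the NP-completeness of VERTEX COVER. The closest earlier argument is a reduction of Cilibrasi, van Iersel, Kelk and Tromp [2]. We keep their encoding of a graph, but alter the instance so that one count replaces their analysis of optimal solutions.

## 2 The autoencoder problem

Let $\mathbb H^n=\{0,1\}^n$, with Hamming distance $\Delta$. We identify a vector with the set of coordinates where it equals 1. Thus the zero vector is $\emptyset$, and $\Delta(x,y)$ is the size of the symmetric difference of $x$ and $y$.

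Given a training set $\mathcal X\subseteq\mathbb H^n$ of $m$ vectors and an integer $0<p<n$, the *Boolean autoencoder problem* asks for maps $B:\mathbb H^n\to\mathbb H^p$ and $A:\mathbb H^p\to\mathbb H^n$ minimizing

$$E(A,B)=\sum_{x\in\mathcal X}\Delta\big(x,A(B(x))\big).\tag{1}$$

The maps are unrestricted, and a solution need only list the values of $B$ on $\mathcal X$.

A *$k$-clustering* of $\mathcal X$ consists of centroids $c_1,\dots,c_k\in\mathbb H^n$ and a map $f:\mathcal X\to\{c_1,\dots,c_k\}$. Its *distortion* is $\sum_{x\in\mathcal X}\Delta(x,f(x))$.

## 3 The Boolean autoencoder

Two definitions are needed. A *majority vector* of $S\subseteq\mathbb H^n$ is a vector that agrees, in each coordinate, with at least half the members of $S$. A pair $(A,B)$ is a *local minimum* if each map is optimal when the other is held fixed. In particular, flipping a bit of either lookup table cannot then lower $E$.

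**Theorem 1** (Boolean autoencoder) *Let $k=2^p$.*

**(1) Invariances.** *The problem is unchanged by (a) any permutation of the hidden states $\mathbb H^p$, and (b) any isometry of $\mathbb H^n$ applied to $\mathcal X$.*

**(2) Fixed layer solution.** *For fixed $A$, an optimal $B$ sends each $x$ to a state $h$ with $A(h)$ nearest to $x$, that is, it follows a Voronoi partition. For fixed $B$, an optimal $A$ sends each $h$ to a majority vector of $\mathcal X\cap B^{-1}(h)$.*

**(3) Problem complexity.** *For each fixed $0<\epsilon\le1$, minimizing $E$ is NP-hard in the regime $p\sim\epsilon\log_2m$.*

**(4) The landscape of $E$.** *For every $p\ge1$, some training set of $2k$ vectors has at least $\binom{2k}{k-1}-1$ local minima that are not global, no two of which are related by a permutation of the hidden states.*

**(5) Clustering.** *Minimizing $E$ is equivalent to finding a $k$-clustering of least distortion. The clusters are the sets $\mathcal X\cap B^{-1}(h)$.*

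The bound $\epsilon\le1$ is implicit in [1], where $m>2^p$ is required. It is also necessary, since distortion zero is trivially attained when $k\ge m$.

*Proof* (1) Let $\pi$ be a permutation of $\mathbb H^p$ and $\sigma$ an isometry of $\mathbb H^n$. The correspondence $(A,B)\mapsto(\sigma A\pi^{-1},\pi B\sigma^{-1})$ is a bijection, and the new pair has the same error at $\sigma(x)$ as the old pair has at $x$.

(2) For fixed $A$, the stated $B$ minimizes each term of Eq. 1. For fixed $B$, regroup the sum as

$$E(A,B)=\sum_{h\in\mathbb H^p}\sum_{j=1}^n\big|\{x\in\mathcal X\cap B^{-1}(h):x_j\ne A(h)_j\}\big|.$$

The stated $A$ minimizes each term of this sum.

(3) This follows from (5) and Theorem 2 in the next section, whose instances have $k=2^p\sim m^\epsilon$ and $p<k\le n$.

(4) Let $\mathcal X$ consist of pairwise disjoint sets of sizes $1,2,\dots,2k$. Select $k-1$ of them, and give each its own hidden state, which $A$ decodes as that set. Send all other inputs to the remaining state, decoded as $\emptyset$.

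A selected set has error zero. An unselected set $x$ is at distance $|x|$ from $\emptyset$ and $|x|+|c|$ from any selected set $c$. Moreover, $\emptyset$ is the majority vector of the $k+1\ge3$ unselected sets. By (2), the pair is a local minimum.

Its distortion is the total size of the unselected sets, so it can be global only if the $k-1$ largest sets were selected. Different selections give different images $A(\mathbb H^p)$, so they are not related by a permutation of the hidden states.

(5) A pair $(A,B)$ gives the clustering with centroids $A(h)$ and assignment $f=A\circ B$. Conversely, given a clustering, index its centroids by $\mathbb H^p$, put $A(h)=c_h$, and let $B(x)$ be an index of $f(x)$ for $x\in\mathcal X$. Both conversions preserve the distortion. ∎

## 4 The complexity of clustering on the hypercube

Three earlier hardness proofs are relevant. Baldi [1] starts from the theorem of Megiddo and Supowit [7] on $L_1$ clustering in the plane, proved by a geometric reduction from 3-SAT, and embeds a square lattice in the hypercube. Feige [3] proves hardness for $k=2$, by a reduction from MAX-CUT that uses Hadamard codes and norm estimates. Cilibrasi et al. [2, Lemma 3 of the preprint], working on haplotyping, prove hardness when $k$ is part of the input. They reduce from the following problem, which is NP-complete [6].

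**Problem:** VERTEX COVER
**Instance:** A simple graph $G=(V,\mathcal E)$ and an integer $1\le t\le|V|$.
**Question:** Does some set of at most $t$ vertices meet every edge?

From [2] we take the encoding of vertices and edges by their incidence vectors, and the intended centroids, namely the zero vector and the vertices of a cover. The threshold $m-k$ comes from the classical reduction of DOMINATING SET to the median problem on graphs [5] (see also [4]). Replacing an edge by one of its endpoints, as we do at the end, is the usual step in reducing VERTEX COVER to DOMINATING SET. Our contribution is an instance on the hypercube in which these ideas suffice by themselves, with $k$ and $m$ prescribed.

**Lemma 1** *Let $(G,t)$ be an instance of VERTEX COVER and let $N=|V|+|\mathcal E|$. Given integers $k>t$ and $m\ge k+N$, one can construct, in time polynomial in $m$, a set $\mathcal X$ of $m$ binary vectors that has a $k$-clustering of distortion at most $m-k$ if and only if $G$ has a vertex cover of size at most $t$.*

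*Proof* Put $r=k-t-1\ge0$ and $s=m-k-N+t\ge1$. Let $\mathcal X$ consist of:

- the empty set, the singletons $\{v\}$ for $v\in V$, and the edges $\{u,v\}\in\mathcal E$;
- $s$ *extra singletons* and $r$ *extra pairs*, each on new coordinates of its own.

These are $1+N+s+r=m$ distinct vectors of length $n=|V|+s+2r$.

Suppose that $G$ has a cover of size at most $t$, and enlarge it to exactly $t$ vertices. Take as centroids these $t$ singletons, the $r$ extra pairs, and $\emptyset$. These are $k$ members of $\mathcal X$. Every other member is either a singleton, at distance 1 from $\emptyset$, or an edge, at distance 1 from an endpoint in the cover. The distortion is $m-k$.

Conversely, take a $k$-clustering of distortion at most $m-k$. At least $m-k$ members of $\mathcal X$ are not centroids, and each of them contributes at least 1. Both bounds must therefore be tight: *all centroids lie in $\mathcal X$, and every member of $\mathcal X$ is within distance 1 of its centroid.* Hence:

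- an extra pair is assigned to itself;
- an extra singleton is assigned to itself or to $\emptyset$;
- an edge $\{u,v\}$ is assigned to itself, to $\{u\}$, or to $\{v\}$.

Since $s\ge1$, the first two facts give $r+1$ centroids disjoint from $V$. So at most $k-r-1=t$ centroids meet $V$. Pick one vertex from each of them. By the third fact, these vertices cover every edge. ∎

It only remains to choose $k$ and $m$.

**Theorem 2** (Hypercube clustering) *For each fixed $0<\epsilon\le1$, the following problem is NP-hard in the regime $n\to\infty$, $k\sim m^\epsilon$.*

**Problem:** HYPERCUBE CLUSTERING
**Instance:** Vectors $x_1,\dots,x_m\in\mathbb H^n$ and an integer $k$.
**Task:** Find a $k$-clustering of least distortion.

*This holds even if the vectors are distinct, each has at most two ones, $k$ is a power of two, $k\le n$, and $n/2\le m\le2n$.*

*Proof* Given $(G,t)$, let $k$ be the least power of two exceeding $N^2$, and put

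$$m=\lceil k^{1/\epsilon}\rceil+N.\tag{2}$$

Then $k>t$, $m\ge k+N$, and $m$ is polynomially bounded in $N$. By Lemma 1, comparing the least distortion with $m-k$ decides VERTEX COVER.

Since $N<\sqrt k$, we have $k/m^\epsilon\to1$ as $N\to\infty$. Finally, $n=|V|+s+2r\ge t+1+r=k$, so $n\to\infty$, and also $n\le2m$ and $m\le n+N\le2n$. ∎

*Remark* For rational $\epsilon$, Eq. 2 can be evaluated in polynomial time and the reduction is many-one. As a clustering can be checked in polynomial time, the decision version is NP-complete. For an arbitrary real $\epsilon$, one need not evaluate Eq. 2. Fix an integer $d\ge1/\epsilon$ and build the instance for every $m$ from $k+N$ to $k^d+N$. Run the supposed polynomial algorithm on each, stopping it at its time bound, and accept if it ever returns a $k$-clustering of distortion at most $m-k$. This decides $(G,t)$, because Lemma 1 applies to all these instances and one of them satisfies Eq. 2.

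## 5 Discussion and conclusion

### 5.1 Comparison with earlier proofs

The proof needs neither the planar hardness theorem and embedding used in [1] nor the estimates of [3]. The closest proof, that of [2], takes $3|\mathcal E|$ copies of every vertex vector and then proceeds in four steps:

1. It classifies the optimal clusterings of the vertex vectors alone, by counting the vectors of cost zero.
2. It shows by an exchange argument that, because of the copies, an optimum of the whole instance is one of these clusterings.
3. It computes the cost of the edges under each such clustering.
4. It treats the largest cover sizes separately, by exhaustive search.

The resulting data have repetitions, and a further argument would be needed to reach a prescribed regime $k\sim m^\epsilon$.

In Lemma 1 the zero vector is itself a data point and nothing is repeated. The intended solution therefore meets the trivial lower bound for the whole instance, and the equality case of that bound replaces all four steps. It also takes care of the padding, so the regime requires no second reduction.

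### 5.2 Variants and limits

Lemma 1 and its proof are unchanged if the centroids are required to be training vectors. Other growth rates follow from other choices of $k$ and $m$. For instance, if $\epsilon<1$ and $k>N^2$ is large enough that $k^{1/\epsilon}\ge2k$, then $m=\lceil k^{1/\epsilon}\rceil$ is admissible and gives exactly $k=\lfloor m^\epsilon\rfloor$.

The method does need $k$ to grow, since for fixed $k$ the threshold $m-k$ can be tested by trying all $k$-subsets of $\mathcal X$. That case lies outside the theorems of [1], and for it we refer to [3].

## References

1. Baldi P.: Boolean autoencoders and hypercube clustering complexity. Des. Codes Cryptogr. **65**, 383–403 (2012).
2. Cilibrasi R., van Iersel L., Kelk S., Tromp J.: The complexity of the single individual SNP haplotyping problem. Algorithmica **49**(1), 13–36 (2007). Preprint arXiv:q-bio/0508012.
3. Feige U.: NP-hardness of hypercube 2-segmentation. arXiv:1411.0821 (2014).
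4. Fomin F.V., Golovach P.A., Inamdar T., Purohit N., Saurabh S.: Exact exponential algorithms for clustering problems. arXiv:2208.06847 (2022).
5. Kariv O., Hakimi S.L.: An algorithmic approach to network location problems. II: The $p$-medians. SIAM J. Appl. Math. **37**(3), 539–560 (1979).
6. Karp R.M.: Reducibility among combinatorial problems. In: Miller R.E., Thatcher J.W. (eds.) Complexity of Computer Computations, pp. 85–103. Plenum, New York (1972).
7. Megiddo N., Supowit K.J.: On the complexity of some common geometric location problems. SIAM J. Comput. **13**(1), 182–196 (1984).
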